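# Sensitivity estimates for the adjoint variables of nonsmooth two-dimensional control systems of Roesser type

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal control problems for Roesser's model are considered, with locally Lipschitzian data, compact convex control sets, fixed boundary values and a free final state. Each staircase across the grid carries a Bellman function. In general no single adjoint array belongs to the generalized gradients of all these functions. We characterize the convex estimates of the gradients which one adjoint array must nevertheless inherit, the state dimension being unrestricted. Bounds in $\ell^\alpha$ and Orlicz norms pass to one array on all staircases without loss. On grids with at least three nodes on each side, a smooth strictly convex symmetric norm has this property exactly when its unit ball is given by an additive inequality. For arbitrary symmetric norms on a square grid of side $r$, the worst loss is of exact order $\log r/\log\log r$.

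**Keywords:** Roesser's model, Bellman function, sensitivity relations, generalized gradients, symmetric norms.

## 1. Introduction

This paper asks in what sense the adjoint variables of a nonsmooth two-dimensional discrete control system measure the sensitivity of the optimal cost. For Roesser's model, such variables are provided by the necessary conditions of Studniarski (1998). They are usually not unique, so the problem is to make a good choice.

For one time variable, Clarke and Vinter (1987) proved that some adjoint arc belongs, up to sign, to the generalized gradient of the Bellman function at almost all times. Later results include those of Zhou (1990), Cannarsa, Frankowska and Scarinci (2015), and Bokanowski, Désilles and Zidani (2021). In all these works time is linearly ordered. In Roesser's model the role of an instant is played by a staircase, which we call a front, and two fronts may cross. To our knowledge, the resulting question has not been studied.

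The Clarke–Vinter relation cannot in general hold on all fronts at once (Example 2.1). Theorem 3.1 determines exactly which convex estimates survive. For instance, if every Bellman function is Lipschitzian with constant $L$ in the Euclidean norm near the optimal trajectory, then one adjoint array has Euclidean norm at most $L$ on every front (Corollary 4.1). With one time variable the corresponding assertion holds for any norm. With two it fails already for $\|\cdot\|_2+\|\cdot\|_4$. Theorem 5.1 identifies the smooth strictly convex symmetric norms for which it holds, and Theorem 5.2 gives the order of the worst loss on square grids. The negative assertions allow states of arbitrary dimension and nonunique optimal controls.

We use the device of Clarke and Vinter, who perturb the dynamics and charge for the perturbation by a support function. The new point is that the order in which the grid is swept may be chosen *after* the perturbation. This brings in the uncrossing technique of combinatorial optimization (Edmonds and Giles, 1977).

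## 2. Definitions and preliminaries

We write $\partial$ for the generalized gradient of Clarke (1983). Partial generalized gradients are its projections, as in Hiriart-Urruty (1979) and Studniarski (1998). The normal cone to a convex set is denoted by $N(u\mid U)$. The support function is $\sigma(w\mid C):=\sup_{p\in C}(p\mid w)$, with $\sigma(w\mid\emptyset)=-\infty$.

Let $r,s\ge1$. The *nodes* $\nu=(i,j)$, $0\le i\le r$, $0\le j\le s$, are ordered coordinatewise. Put $\omega=(r,s)$ and let $K$ be the set of the other nodes. Two *arcs* enter $(i,j)$. The horizontal one comes from $(i-1,j)$ and carries $x^h_{i,j}\in R^{n_1}$. The vertical one comes from $(i,j-1)$ and carries $x^v_{i,j}\in R^{n_2}$. Arcs coming from outside the grid are *boundary arcs*. We write $x_e$ for the vector carried by $e$, and $x_\nu=(x^h_\nu,x^v_\nu)$.

By a *problem* we mean the following:

$$\text{minimize}\quad \sum_{\nu\in K}f_\nu(x_\nu,u_\nu)+f(x_\omega)$$

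subject to $u_\nu\in U_\nu$ and

$$x_e=\varphi_e(x_\nu,u_\nu)\ \text{ if $e$ leaves }\nu,\qquad x_e=\xi_e\ \text{ if $e$ is a boundary arc}. \tag{1}$$

All functions are locally Lipschitzian, the $\xi_e$ are given, and the sets $U_\nu\subset R^m$ are nonempty, compact and convex. Optimality is always global.

Let $(\bar x,\bar u)$ be an optimal process. For $p=(p_e)$ put $H_\nu:=f_\nu+\sum_{e\text{ leaves }\nu}(p_e\mid\varphi_e)$. We call $p$ an *adjoint array* if

$$p_\omega\in\partial f(\bar x_\omega),\qquad (p_\nu,0)\in\partial H_\nu(\bar x_\nu,\bar u_\nu)+\{0\}\times N(\bar u_\nu\mid U_\nu),\quad \nu\in K. \tag{2}$$

Taking projections, we see that $-p$ then satisfies the conditions of Theorem 3.1 of Studniarski (1998) with $\lambda=1$. The set of adjoint arrays is compact. Indeed, it is bounded by backward recursion from $\omega$, and closed because, by the sum rule, $\partial H_\nu(\bar x_\nu,\bar u_\nu)$ depends continuously on $p$.

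A *past* is a downward closed set $D\subset K$, possibly empty. Its *front* $\Gamma(D)$ consists of the arcs which enter a node outside $D$ and either leave a node of $D$ or are boundary arcs. A front has at least $2$ and at most

$$n:=r+s+2$$

arcs. We write $x_D$, $p_D$ for the restrictions of arrays to $\Gamma(D)$. The *Bellman function* $V_D(y)$ is the minimum of $\sum_{\nu\in K\setminus D}f_\nu+f$ over the controls outside $D$, for the system started from $x_D=y$. It is locally Lipschitzian, since the control sets are compact.

A *chain* is a family of pasts linearly ordered by inclusion. A maximal chain leads from $\emptyset$ to $K$ by adding one node at a time, so its fronts cover all arcs.

The direct analogue of the Clarke–Vinter relation would be

$$p_D\in\partial V_D(\bar x_D)\quad\text{for all pasts }D. \tag{3}$$

EXAMPLE 2.1 Let $r=s=1$, with scalar states and zero boundary values. Put $A=(0,1)$, $B=(1,0)$, $U_A=U_B=[0,2]$, and

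$$x^h_{1,1}=x^h_{0,1}+u_A,\qquad x^v_{1,1}=x^v_{1,0}-u_B.$$

Let $f_A=f_B=2\min\{u,2-u\}$ and $f=g(x^h_{1,1}+x^v_{1,1})$, where $g(y)=\min\{|y|,2-|y|\}$. All data at $(0,0)$ are zero. The zero control is optimal. Since $g$ is 1-Lipschitzian, only the control values $0$ and $2$ matter in computing $V_D$. Near zero we obtain

$$V_{\{(0,0),B\}}=-x^h_{0,1}-x^v_{1,1},\qquad V_{\{(0,0),A\}}=x^h_{1,1}+x^v_{1,0}.$$

Thus (3) requires $p^h_{0,1}=-1$ and $p^h_{1,1}=1$. But (2), and even its projected form, gives $p^h_{0,1}=p^h_{1,1}$.

A real function $b$ on pasts is *submodular* if $b(D\cap D')+b(D\cup D')\le b(D)+b(D')$. We shall need the following form of the standard uncrossing lemma.

LEMMA 2.1 *Let $b$ be submodular. Any weights $\mu_D\ge0$ can be replaced by nonnegative weights supported on a chain so that $\sum_D\mu_D$ and all the sums $\sum_{D:\,e\in\Gamma(D)}\mu_D$ are unchanged, while $\sum_D\mu_Db(D)$ does not increase.*

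Proof. If $e$ goes from $\nu$ to $\nu'$, then $1_{\Gamma(D)}(e)=1_D(\nu)-1_D(\nu')$, the first term being $1$ for a boundary arc. Hence

$$1_{\Gamma(D\cap D')}+1_{\Gamma(D\cup D')}=1_{\Gamma(D)}+1_{\Gamma(D')}.$$

Among all nonnegative weights satisfying the stated equalities and inequality, choose those maximizing $\sum\mu_D|D|^2$. If two incomparable pasts had positive weights, moving a small equal amount from them to their intersection and union would increase this sum. ∎

## 3. Sensitivity relations in the general case

We allow the estimates to concern only a part of the state. Fix $d_1,d_2\ge1$. For a problem with $n_1\ge d_1$, $n_2\ge d_2$, write $x_e=(x'_e,x''_e)$, where $x'_e$ consists of the first $d_1$ coordinates on horizontal arcs and the first $d_2$ on vertical ones. Split $p_e$ in the same way. Let $P$ be the space of arrays $p'=(p'_e)$.

For each past $D$, let $C_D$ be a nonempty compact convex set of such arrays restricted to $\Gamma(D)$. For a maximal chain $\mathcal M$ put

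$$C(\mathcal M):=\{q\in P\mid q_D\in C_D\text{ for }D\in\mathcal M\},\qquad C:=\{q\in P\mid q_D\in C_D\text{ for all }D\}.$$

These sets are compact and convex.

THEOREM 3.1 *For a compact convex set $T\subset P$, the following conditions are equivalent:*

(a) *for every problem on the given grid with $n_1\ge d_1$, $n_2\ge d_2$, and every optimal process such that*

$$\partial_{x'}V_D(\bar x_D)\subset C_D\quad\text{for all }D, \tag{4}$$

*there is an adjoint array with $p'\in T$;*

(b) *for every $w\in P$ there is a maximal chain $\mathcal M$ such that $\sigma(w\mid C(\mathcal M))\le\sigma(w\mid T)$.*

*If* (b) *fails, then* (a) *fails for a problem with linear dynamics, no running cost and a piecewise linear terminal cost.*

The choice $T=C(\mathcal M)$ gives the discrete Clarke–Vinter theorem along one chain. The choice $T=C$ shows that the bounds $C_D$ are always inherited on all fronts exactly when the maximum of each linear function over $C$ is determined by a chain of constraints.

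Proof. (b) ⇒ (a). Assume (4). For $w\in P$, let $J(w,u)$ be the cost obtained when $(w_e,0)$ is subtracted from each right-hand side in (1). For $\varepsilon>0$ put

$$\sigma_D^\varepsilon(y):=\sigma(y\mid C_D)+\varepsilon|y|.$$

*Step 1.* Let $D_0\subset\dots\subset D_k$ be a chain, and let $w^a\in P$ be supported on $\Gamma(D_a)$. We claim that

$$J\Big(\sum_aw^a,u\Big)+\sum_a\sigma^\varepsilon_{D_a}(w^a)\ge J(0,\bar u) \tag{5}$$

whenever the $w^a$ are small enough and the admissible control $u$ is close enough to $\bar u$.

Apply the control $u$ and the perturbation $w^0+\dots+w^a$. Let $c_a$ be the resulting cost on $D_a$, and $y_a$ the resulting state on $\Gamma(D_a)$. Removing $w^a$ leaves $c_a$ unchanged and replaces $y_a$ by $y_a+(w^a,0)$. Both points are close to $\bar x_{D_a}$. By (4), upper semicontinuity of $\partial V_{D_a}$ and the mean value theorem (Clarke, 1983, Theorem 2.3.7),

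$$c_a+V_{D_a}(y_a)+\sigma^\varepsilon_{D_a}(w^a)\ge c_a+V_{D_a}\big(y_a+(w^a,0)\big).$$

For $a\ge1$, the right-hand side is the cost of a process with perturbation $w^0+\dots+w^{a-1}$ which uses $u$ on $D_{a-1}$. This perturbation vanishes on arcs leaving nodes outside $D_{a-1}$. The cost is therefore at least $c_{a-1}+V_{D_{a-1}}(y_{a-1})$. For $a=0$ it is at least $J(0,\bar u)$. Finally, $J(\sum w^a,u)\ge c_k+V_{D_k}(y_k)$. Adding these inequalities gives (5).

*Step 2.* Every $C(\mathcal M)$ is nonempty. Otherwise we could strictly separate $\prod_{D\in\mathcal M}C_D$ from the subspace $\{(q_D)_{D\in\mathcal M}\mid q\in P\}$. This would give vectors $w^D$ supported on $\Gamma(D)$, with $\sum w^D=0$ and $\sum\sigma^\varepsilon_D(w^D)<0$ for some $\varepsilon>0$. Small multiples of them contradict (5) with $u=\bar u$. By (b), $T$ is nonempty as well.

*Step 3.* Fix $\delta>0$. Define $C^\varepsilon(\mathcal M)$ by using the closed $\varepsilon$-neighbourhoods of the sets $C_D$. By compactness, we can choose $\varepsilon$ so that each $C^\varepsilon(\mathcal M)$ lies within distance $\delta$ of $C(\mathcal M)$.

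Given $w$, take $\mathcal M$ from (b). The constraints defining $C^\varepsilon(\mathcal M)$ have a common interior point. By Corollary 16.4.1 of Rockafellar (1970), there is a decomposition $w=\sum_{D\in\mathcal M}w^D$, with $w^D$ supported on $\Gamma(D)$, such that

$$\sum_{D\in\mathcal M}\sigma_D^\varepsilon(w^D)=\sigma(w\mid C^\varepsilon(\mathcal M))\le\sigma(w\mid T)+\delta|w|=:g(w).$$

For any $q\in C(\mathcal M)$, the left-hand side is at least $(q\mid w)+\varepsilon\sum|w^D|$. Hence $\sum|w^D|=O(|w|)$, uniformly over the finitely many chains. It follows from (5) that $(0,\bar u)$ is a local minimum point of $J(w,u)+g(w)$.

Now regard $x,u,w$ as independent variables and apply the multiplier rule (Clarke, 1983, Theorem 6.1.1). The Lagrangian is

$$\lambda\Big(\sum_\nu f_\nu+f+g(w)\Big)+\sum_e\big(p_e\mid\varphi_e-(w_e,0)-x_e\big),$$

where $\varphi_e=\xi_e$ on boundary arcs. If $\lambda=0$, backward recursion from $\omega$ gives $p=0$, which is excluded. So we may take $\lambda=1$. The sum rule yields (2) and $p'\in\partial g(0)$, that is, $p'$ lies within distance $\delta$ of $T$. Letting $\delta\to0$ and using compactness of the set of adjoint arrays, we obtain (a).

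(a) ⇒ (b). Suppose that (b) fails at $w$. For each maximal chain choose $q^{\mathcal M}\in C(\mathcal M)$ with $(q^{\mathcal M}\mid w)>\sigma(w\mid T)$. The convex hull $Q$ of these points is disjoint from $T$. For $z\in P$ put

$$F_D(z):=\min_{\mathcal M\ni D}\ \max_{\mathcal M'}\ (q^{\mathcal M'}\mid z),$$

where $\mathcal M'$ runs over the maximal chains which contain $D$ and coincide with $\mathcal M$ from $D$ upwards. These functions have three properties:

- $F_K=\sigma(\cdot\mid Q)$.
- Every linear piece of $F_D$ has a gradient $q$ with $q_D\in C_D$.
- $F_D\le F_{D'}$ for $D\subset D'$. Indeed, the part of a chain above $D'$ can be continued downwards through $D$, and this only reduces the set of admissible $\mathcal M'$.

On $Y:=P\times R^K$ define

$$F(z,v):=\min_D\big\{F_D(z)+\|v-1_{K\setminus D}\|_1\big\}.$$

We construct a linear system which delivers all the $x'_e$ and $u_\nu$ to the node $\omega$. Call the components of $Y$ *registers*. They are indexed by arcs and by nodes of $K$; let $\iota_e,\iota_\nu$ be the corresponding embeddings. Select one outgoing arc at each node of $K$. Register $e$ starts at the node entered by $e$, register $\nu$ starts at $\nu$, and each follows the selected arcs to $\omega$. Let $\pi_e$ be the projection of $Y$ onto the registers which pass along $e$. Take $x''_e\in Y$ and put

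$$Z_\nu(x_\nu):=\sum_{e\text{ enters }\nu}(\iota_ex'_e+\pi_ex''_e).$$

Let $\varphi_e=(0,\,Z_\nu(x_\nu)+\iota_\nu u_\nu)$ on the selected arc leaving $\nu$, and $\varphi_e=0$ on unselected arcs. Finally, let $\xi_e=0$, $U_\nu=[0,1]$, $f_\nu=0$ and $f=F\circ Z_\omega$. The cost of $u$ is $F(0,u)\ge0$, so the zero process is optimal.

Start this system from $x_D=y$. The register of an arc $e\in\Gamma(D)$ arrives with the value $y'_e$. The registers starting in $D$ are read from $y''$. The remaining arc registers are zero, and the remaining node registers hold the free controls. For small $y$, only pasts containing $D$ can attain the minimum in $F$. By the third property above,

$$V_D(y)=F_D(z(y))+\sum_{\nu\in D}|v_\nu(y'')|,$$

where $z(y)$ and $v_\nu(y'')$ are the register values just described. The second property now gives (4).

On the other hand, let $p$ be an adjoint array. The terminal condition gives $\zeta\in\partial F(0)$ such that $p'_e=\zeta_e$ and $p''_e=\pi_e\zeta$ on the arcs entering $\omega$. By (2) and backward induction, these formulas hold on all arcs. Near zero we have $F=F_K(z)+\|v\|_1$. Hence $p'\in Q$, and so $p'\notin T$. ∎

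REMARK 3.1 Relation (3) can fail even when there is only one admissible process. In the last system take $r,s\ge2$ and $U_\nu=\{0\}$. Let $F$ be the median of three scalar registers whose arcs leave $(0,2)$, $(1,1)$ and $(2,0)$. For the past generated by any one of these nodes, $V_D\equiv0$. Thus (3) forces the three corresponding values $p'_e$ to vanish, whereas their sum is $1$.

## 4. Estimates valid on all fronts

We now apply Theorem 3.1 with $x'=x$.

THEOREM 4.1 *For each arc $e$, let $\theta_e$ be a finite convex function and $Q_e$ a closed convex set in the corresponding state space. Let $b$ be submodular. Suppose that, at an optimal process, for every past $D$ each $q\in\partial V_D(\bar x_D)$ satisfies*

$$q_e\in Q_e\quad(e\in\Gamma(D)),\qquad \sum_{e\in\Gamma(D)}\theta_e(q_e)\le b(D). \tag{6}$$

*Then there is one adjoint array $p$ such that $p_D$ satisfies* (6) *for every $D$.*

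Proof. Intersecting with a large ball, we may assume that the $Q_e$ are compact. Define $C_D$ by (6). We verify (b) for $T=C$.

Fix $w$ and put $c:=\min_{\mathcal M}\sigma(w\mid C(\mathcal M))$. This number is finite by Step 2 above. Suppose that no $q\in C$ satisfies $(q\mid w)\ge c$. By the theorem of the alternative for convex inequalities on a compact convex set (Rockafellar, 1970, Theorem 21.3), there are $\mu_0,\mu_D\ge0$ such that

$$\mu_0\big(c-(q\mid w)\big)+\sum_D\mu_D\Big(\sum_{e\in\Gamma(D)}\theta_e(q_e)-b(D)\Big)>0\quad\text{on }\prod_eQ_e.$$

By Lemma 2.1, we may assume that the $\mu_D$ are supported on a maximal chain $\mathcal M$. At a point maximizing $(q\mid w)$ over $C(\mathcal M)$, all the terms are nonpositive, which is a contradiction. ∎

COROLLARY 4.1 *Let $1\le\alpha\le\infty$ and $1/\alpha+1/\beta=1$. Suppose that each $V_D$ is Lipschitzian near $\bar x_D$ with constant $L$ in the norm $\|(|y_e|)_e\|_\alpha$. Then some adjoint array satisfies*

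$$\big\|(|p_e|)_{e\in\Gamma(D)}\big\|_\beta\le L\quad\text{for all }D.$$

Proof. The set $\partial V_D(\bar x_D)$ lies in the dual ball of radius $L$. For $\beta<\infty$ take $\theta_e=|\cdot|^\beta$ and $b=L^\beta$. For $\beta=\infty$ let $Q_e$ be the ball of radius $L$. ∎

For comparison, the relation along one maximal chain bounds each $|p_e|$ by $L$, which gives the constant $Ln^{1/\beta}$ on the other fronts. Theorem 4.1 also covers Orlicz norms, whose unit balls have the form $\sum\theta(|q_e|)\le1$ with $\theta$ convex and nondecreasing.

## 5. Symmetric norms

Let $\Phi$ be a *symmetric* norm on $R^n$, that is, one invariant under permutations and sign changes of the coordinates. For an array $q$ on a front put $\|q\|_\Phi:=\Phi((|q_e|)_e)$, adding zeros if the front has fewer than $n$ arcs.

Let $\kappa(\Phi)$ be the least $\kappa$ with the following property. For every problem on the given grid, in any dimensions, and every optimal process such that $\|q\|_\Phi\le1$ on all the sets $\partial V_D(\bar x_D)$, some adjoint array satisfies $\|p_D\|_\Phi\le\kappa$ for all $D$. Multiplying $\Phi$ by a positive constant does not change $\kappa(\Phi)$.

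In this section $C$ and $C(\mathcal M)$ consist of scalar arrays and are defined by $C_D=\{q\mid\|q\|_\Phi\le1\}$.

PROPOSITION 5.1 *We have*

$$\kappa(\Phi)=\max_{w\ne0}\ \min_{\mathcal M}\ \frac{\sigma(w\mid C(\mathcal M))}{\sigma(w\mid C)}\ \ge1. \tag{7}$$

Proof. Denote the maximum by $\kappa_0$. It is at least $1$ because $C\subset C(\mathcal M)$. The support functions of the analogous sets of vector arrays, evaluated at $w$, equal the scalar ones evaluated at $(|w_e|)_e$. Hence Theorem 3.1 gives $\kappa(\Phi)\le\kappa_0$.

If $0<\kappa<\kappa_0$, then (b) fails for $T=\kappa C$. We obtain a problem satisfying (4) in which every adjoint array has $\max_D\|p'_D\|_\Phi>\kappa$. Replace the variables $x''$ by large multiples of themselves. This makes the $x''$-components of all $\partial V_D(\bar x_D)$ arbitrarily small and does not affect $p'$. After the cost is divided by a number arbitrarily close to $1$, the hypothesis in the definition of $\kappa(\Phi)$ holds. Thus $\kappa(\Phi)\ge\kappa$. ∎

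THEOREM 5.1 *Let $r,s\ge2$. Suppose that the symmetric norm $\Phi$ is continuously differentiable off the origin and has a strictly convex unit ball. Then $\kappa(\Phi)=1$ if and only if*

$$\Phi(t)\le1\iff\sum_{k=1}^n\theta(|t_k|)\le1 \tag{8}$$

*for some continuous strictly increasing function $\theta$ with $\theta(0)=0$.*

Proof. Normalize $\Phi(1,0,\dots,0)=1$. By evenness and strict convexity, the partial derivative $\Phi_k(t)$ has the sign of $t_k$. Let $S$ be the part of the unit sphere where all coordinates are positive. Consider the following condition, in which $\alpha,\alpha',\beta,\beta'\in(0,\infty)^2$ and $\gamma\in(0,\infty)^{n-4}$:

$$(\alpha,\beta,\gamma),\ (\alpha',\beta,\gamma),\ (\alpha,\beta',\gamma)\in S\ \Longrightarrow\ (\alpha',\beta',\gamma)\in S. \tag{9}$$

Clearly (8) implies (9). We show that $\kappa(\Phi)=1$ implies (9), and that (9) implies both (8) and $\kappa(\Phi)=1$.

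*Step 1.* Let $\kappa(\Phi)=1$. We first show that the following is impossible:

$$\Phi(\alpha',\beta,\gamma)=\Phi(\alpha,\beta',\gamma)=1,\qquad\Phi(\alpha,\beta,\gamma)\le1,\qquad\Phi(\alpha',\beta',\gamma)<1. \tag{10}$$

Put $D_0=\{(0,0)\}$, $A=(1,0)$ and $B=(0,1)$. Define an array $q$ to be $\alpha$ on the arcs entering $A$, $\alpha'$ on those leaving $A$, $\beta$ on those entering $B$, and $\beta'$ on those leaving $B$. Let it be $\gamma$ on the rest of $\Gamma(D_0)$ and zero elsewhere. No front contains both an arc entering a node and an arc leaving it. Hence (10) gives $q\in C$.

Call $D$ *active* if $\|q_D\|_\Phi=1$. Let $w$ be the sum of the gradients of the two active constraints $D_0\cup\{A\}$ and $D_0\cup\{B\}$. Then $q$ maximizes $(\cdot\mid w)$ over $C$ and, by (7), over some $C(\mathcal M)$. By the Kuhn–Tucker theorem, $w$ is a nonnegative combination of gradients of active constraints from $\mathcal M$.

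Since $w$ is positive on the arcs leaving $A$ and $B$, the chain has an active member containing $A$ and an active member containing $B$. The larger of the two contains both nodes. On its front the norm of $q$ is at most $\Phi(\alpha',\beta',\gamma)<1$, a contradiction.

Now assume the premise of (9). By the above, $\Phi(\alpha',\beta',\gamma)\ge1$. If the inequality were strict, we could choose $\tau\in(0,1)$ with $\Phi(\tau\alpha',\beta',\gamma)=1$. Then (10) would hold with $\alpha'$ replaced by $\tau\alpha'$ and with $\beta,\beta'$ interchanged. This proves (9).

*Step 2.* Assume (9). We follow the classical argument for additive representations (compare Debreu, 1960). Take two points of $S$ which have the same $t_1,t_2$ and differ in only two other coordinates. By (9) and symmetry, the sections of $S$ through them in the variables $t_1,t_2$ are the same curve. Hence $\Phi_1/\Phi_2$ has the same value at both points.

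The part of $S$ with fixed $t_1,t_2$ is connected. Nearby points in it can be joined by changing $t_3,\dots,t_{n-1}$ one at a time and compensating with $t_n$. Consequently $\Phi_1/\Phi_2=\rho(t_1,t_2)$ on $S$, where $\rho$ is positive and continuous on the set of positive pairs with $\Phi(t_1,t_2,0,\dots,0)<1$. By symmetry,

$$\rho(t_1,t_2)\rho(t_2,t_3)=\rho(t_1,t_3)\quad\text{if }\Phi(t_1,t_2,t_3,0,\dots,0)<1.$$

For $0<t<1$, the number $\psi(t):=\rho(t,\tau)/\rho(1/2,\tau)$ is therefore independent of sufficiently small $\tau>0$. The function $\psi$ is positive and continuous, and

$$\Phi_k(t)/\Phi_l(t)=\psi(t_k)/\psi(t_l)\quad\text{on }S. \tag{11}$$

Convexity and symmetry give $\Phi_1\le\Phi_2$ when $t_1\le t_2$. Thus $\psi$ is nondecreasing near zero, and $\theta(t):=\int_0^t\psi$ is finite for $t<1$.

By (11), $\sum\theta(t_k)$ is constant on the connected manifold $S$. Rescale $\psi$ so that this constant is $1$. Approaching $(1,0,\dots,0)$ gives $\theta(1-)=1$, and we put $\theta(t)=t$ for $t\ge1$. The function $\sum\theta(|t_k|)$ equals $1$ on the whole unit sphere and increases strictly along rays. This proves (8).

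*Step 3.* Still assuming (9), let all $w_e$ be positive and let $q$ maximize $(\cdot\mid w)$ over $C$. The Kuhn–Tucker conditions show that all $q_e$ are positive. Since each front has at least two arcs, all $q_e<1$. Formula (11) extends by continuity to the positive coordinates of the vectors $q_D$ for active $D$. The Kuhn–Tucker conditions therefore read

$$w_e=\psi(q_e)\sum_{D:\,e\in\Gamma(D)}\mu_D,$$

with $\mu_D\ge0$ supported on active pasts.

Apply Lemma 2.1 with $b=0$. It preserves this formula and the equality

$$\sum_D\mu_D\Big(1-\sum_{e\in\Gamma(D)}\theta(q_e)\Big)=0.$$

So the new weights are again supported on active pasts, now belonging to one maximal chain $\mathcal M$. Hence $q$ maximizes $(\cdot\mid w)$ over $C(\mathcal M)$. By continuity and sign symmetry, the minimum in (7) equals $1$ for every $w\ne0$. ∎

For example, $\kappa(\Phi)>1$ for $\Phi=\|\cdot\|_2+\|\cdot\|_4$ and $r,s\ge2$. Indeed, for fixed $t_1\ne t_2$ the ratio $\Phi_1/\Phi_2$ determines $\|t\|_2/\|t\|_4^3$, which is not constant on the corresponding part of $S$.

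THEOREM 5.2 (a) *For every symmetric norm $\Phi$ and every integer $\lambda\ge2$,*

$$\kappa(\Phi)\le1+4\lceil\log_\lambda n\rceil+2\lambda^3.$$

(b) *If $l\ge3$ is an integer and $\min\{r,s\}\ge(2l)^{2l+2}$, then $\kappa(\Phi)\ge l/18$ for some symmetric norm $\Phi$.*

*Consequently, for large $r=s$, the number $\sup_\Phi\kappa(\Phi)$ lies between two positive absolute multiples of $\log r/\log\log r$.*

Both parts use the sums $S_k(t)$ of the $k$ largest numbers $|t_j|$. Studying symmetric norms through a geometric sequence of such sums is a familiar method, which gives approximations with a logarithmic loss; see, for example, Kesselheim, Molinaro and Singla (2024). We also use the dominance theorem of Fan (1951): if $S_k(z)\le S_k(t)$ for all $k$, then $\Phi(z)\le\Phi(t)$.

Proof. (a) Put $M=\lceil\log_\lambda n\rceil$ and $k_h=\min\{\lambda^h,n\}$ for $h=0,\dots,M$. Let $1/a_h$ be the norm of a vector with $k_h$ ones and all other entries zero, and put $G_h=k_ha_h$. Then

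$$a_h\le a_{h-1}\le\lambda a_h,\qquad G_h\le\lambda G_{h-1}.$$

The dominance theorem gives

$$S_{k_h}(z)/G_h\le\Phi(z)\le\max\{\|z\|_\infty/a_h,\ \|z\|_1/G_h\}. \tag{12}$$

For $t\ge0$ and $1\le h\le M$ put

$$m_h(t):=G_h^{-1}\sum_j(t_j-a_h)_+.$$

If $\Phi(t)\le1$, fewer than $k_h$ entries exceed $a_h$, and so

$$G_hm_h(t)\le S_{k_h}(t)\le G_h. \tag{13}$$

Choose a maximal collection of disjoint sets $A_i\subset\{1,\dots,M\}$ with the following property: $|A_i|\ge M/\lambda$, and there is $t^i\ge0$ with $\Phi(t^i)\le1$ and $m_h(t^i)\ge1/\lambda$ for all $h\in A_i$. There are at most $\lambda$ sets in the collection. Let $I$ be the set of the remaining indices.

If $t\ge0$ and $\Phi(t)\le1$, then by maximality fewer than $M/\lambda$ indices $h\in I$ have $m_h(t)\ge1/\lambda$. Hence $\sum_{h\in I}m_h(t)\le2M/\lambda$, and

$$\|t\|_\infty\le a_0,\qquad\sum_{h=1}^Mm_h(t)+\lambda\sum_{h\in I}m_h(t)\le3M. \tag{14}$$

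With $t=(|q_e|)_e$, these conditions have the form (6). By Theorem 4.1, it remains to bound $\Phi(y)$ for an arbitrary $y\ge0$ satisfying (14).

Write, coordinatewise,

$$y=\min\{y,a_M\}+\sum_{h=1}^My^h,\qquad y^h:=\big(\min\{y,a_{h-1}\}-a_h\big)_+.$$

The first term has norm at most $1$. Moreover, $\|y^h\|_\infty\le a_{h-1}$ and $\|y^h\|_1\le G_hm_h(y)$. For $h\in I$, inequality (12) with index $h-1$ gives $\Phi(y^h)\le1+\lambda m_h(y)$. For $h\notin I$ with $m_h(y)\ge\lambda$, the same inequality with index $h$ gives $\Phi(y^h)\le m_h(y)$. By (14), these two groups of terms contribute at most $4M$.

The remaining indices form the sets $A'_i:=\{h\in A_i\mid m_h(y)<\lambda\}$. Put $z^i=\sum_{h\in A_i'}y^h$ and fix $k$. Consider first the terms of $z^i$ with $k_h\le k$, and let $h$ be the largest of their indices. By (13), their sum has $\ell^1$ norm at most

$$G_hm_h(y)\le\lambda G_h\le\lambda^2S_{k_h}(t^i)\le\lambda^2S_k(t^i).$$

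For the terms with $k_h>k$, let $h$ be the smallest index. Their sum has entries at most $a_{h-1}$, so it contributes to $S_k(z^i)$ at most

$$\lambda ka_h\le\lambda^2(k/k_h)S_{k_h}(t^i)\le\lambda^2S_k(t^i).$$

By dominance, $\Phi(z^i)\le2\lambda^2$. Summing over $i$ proves (a).

(b) Put $J=l^2$. We first choose $J$ permutations of the letters $1,\dots,l$ such that every word containing all of them as subsequences is longer than $l^2/6$. This is a standard counting argument (compare Jiang and Li, 1995). Let $\tau=\lfloor l^2/6\rfloor$. The number of permutations contained in a word of length $\tau$ is at most the product of its letter frequencies, hence at most $(\tau/l)^l\le2^{-l}l!$. The probability that some word of this length contains $J$ independent random permutations is thus at most $l^\tau2^{-lJ}<1$. Shorter words can be padded, so the required permutations exist.

Replace each occurrence of a letter $h$ in these permutations by a *block* of $k_h:=(4J)^h$ points. There are at most $(4J)^{l+1}=(2l)^{2l+2}$ points. Order them lexicographically by the number of the permutation, the position of the block in it, and the position in the block. Define a second order in the same way, with the first and third comparisons reversed. To a point of ranks $i,j$, counted from zero, assign the horizontal arc leaving $(i,j)$.

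Two distinct nodes so obtained are comparable exactly when their points lie in different blocks of one permutation. This has two consequences.

- All the arcs of one letter lie on a common front, namely that of the past generated by their initial nodes.
- Suppose that $\Gamma(D)$ meets a block and $\Gamma(D')$ meets a later block of the same permutation. Then the end node of the earlier arc belongs to $D'\setminus D$. In a chain, therefore, $D$ strictly precedes $D'$.

Let $w_e=2^{-h}$ on the arcs of letter $h$, and $w_e=0$ on all other arcs. Let $\Phi$ be the symmetric norm whose dual norm is

$$\Phi^*(y):=\sum_{h=1}^l2^hS_{k_h}(y)/k_h.$$

The part of $w$ belonging to letter $j$ lies on one front and has $Jk_j$ entries equal to $2^{-j}$. Its dual norm is at most

$$\sum_{h\le j}2^{h-j}+\sum_{h>j}2^{h-j}J(4J)^{j-h}\le3.$$

Hence $\sigma(w\mid C)\le3l$.

Let $\mathcal M$ be any maximal chain. By Corollary 16.4.1 of Rockafellar (1970), we can write $w=\sum_{D\in\mathcal M}w^D$, with $w^D$ supported on $\Gamma(D)$, so that

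$$\sigma(w\mid C(\mathcal M))=\sum_{D\in\mathcal M}\sum_{h=1}^lc_h(D),\qquad c_h(D):=2^hS_{k_h}(w^D)/k_h.$$

Go through $\mathcal M$ in increasing order and write down the letter $h$ whenever the integer part of the running sum of $c_h$ increases. Letters due at the same step are written in any order. The resulting word has length at most $\sigma(w\mid C(\mathcal M))$.

The entries of $w$ in a block of letter $h$ sum to $2^{-h}k_h$. Therefore the numbers $c_h(D)$, over the fronts of $\mathcal M$ meeting this block, sum to at least $1$. So $h$ is written at some step from the first to the last of these fronts. For successive blocks of one permutation, these stretches of $\mathcal M$ are disjoint and correctly ordered. The word thus contains all $J$ permutations, whence $\sigma(w\mid C(\mathcal M))>l^2/6$. Formula (7) gives $\kappa(\Phi)\ge l/18$.

For the last assertion, take $\lambda=\lceil(\log n)^{1/4}\rceil$ in (a) and the largest admissible $l$ in (b). ∎

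REMARK 5.1 The existence statements above produce multipliers for Theorem 3.1 of Studniarski (1998), and hence for the maximum principle in Theorem 4.1 of that paper under its convexity assumptions. The necessity statements and the lower bound concern the joint inclusions (2) and use auxiliary state coordinates. We do not determine the best constants for a fixed state dimension, or for problems with a unique optimal control.
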